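# Permute-and-Flip Is Never Worse: A proof by coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of McKenna and Sheldon that permute-and-flip is never worse than the exponential mechanism for differentially private selection. We prove it by running both mechanisms on the same uniform random variables. With probability one, permute-and-flip then returns a score at least as high, because $-\log(1-u)/u$ is increasing. The proof is self-contained and never computes the output probabilities of permute-and-flip. We also prove the mechanism's optimality properties without linear programming or induction, and show that its advantage in expected error never exceeds a factor of two.

## 1 Introduction

Private selection is the task of choosing a high-scoring item when the scores depend on sensitive data. Its classical solution is the exponential mechanism [7]. McKenna and Sheldon [6] introduced an alternative, *permute-and-flip*, with the same privacy guarantee. Their main theorem [6, Theorem 2] says that, on every score vector, its error is stochastically no larger than that of the exponential mechanism.

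Their proof writes each output probability as a sum over $n!$ permutations, compares two such sums by pairing permutations, and then studies partial sums of the difference between the two output distributions. Ding et al. [1] later identified permute-and-flip with a form of report noisy max, which simplifies the privacy analysis. For the error comparison, they and the other later works we know rely on [6].

In this work, we prove the comparison directly. We describe each mechanism as a race between the items (Lemmas 1 and 2), and drive both races with the same random numbers. Comparing the two winners then takes two inequalities (Theorem 2). The two descriptions are known, and we prove them again in full. Our contribution is to couple them so that the errors are ordered almost surely.

We also prove the other two theorems of [6], on privacy and overall optimality, and keep their numbering for all three. For optimality, a short charging argument replaces the construction of a dual solution to a linear program. Finally, we answer the question in [6, Section 4.1] of whether the ratio of expected errors can exceed two: it cannot.

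The whole proof of the main theorem is in the main text. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Differential Privacy

Fix $\epsilon,\Delta>0$ and a set of items $\mathcal R=\{1,\dots,n\}$. A mechanism $\mathcal M$ maps a score vector $\vec q\in\mathbb R^n$ to a random item. One person's data can move each score by at most $\Delta$. As in the proofs of [6], we therefore express privacy in terms of scores.

**Definition 1 (Differential Privacy).** $\mathcal M$ is $\epsilon$-differentially private if
$$\Pr[\mathcal M(\vec q)=r]\le e^{\epsilon}\Pr[\mathcal M(\vec q\,')=r]$$
for every item $r$ and all score vectors with $\|\vec q-\vec q\,'\|_\infty\le\Delta$.

### 2.2 Private Selection

Write $q_*=\max_r q_r$. The *error* of $\mathcal M$ is the random variable
$$\mathcal E(\mathcal M,\vec q)=q_*-q_{\mathcal M(\vec q)}.$$

**Definition 2 (Regularity [6]).** $\mathcal M$ is regular if it has the following three properties.

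- **Symmetry:** permuting the scores permutes the output probabilities in the same way.
- **Shift-invariance:** adding the same constant to every score leaves the output probabilities unchanged.
- **Monotonicity:** the probability of $r$ does not fall when $q_r$ is weakly raised and the other scores are weakly lowered.

Throughout, we use the weights
$$p_r=\exp\Big(\frac{\epsilon}{2\Delta}(q_r-q_*)\Big)\in(0,1],\qquad Z=\sum_r p_r,$$
and independent random variables $U_1,\dots,U_n$, each uniform on $(0,1)$. Ties in the races below have probability zero, and we ignore them.

### 2.3 Exponential Mechanism

The exponential mechanism $\mathcal M_{EM}$ returns $r$ with probability $p_r/Z$. A classical way to sample it is to race exponential clocks.

**Lemma 1.** *Let $Y_r=-\log(1-U_r)/p_r$. Then $B=\arg\min_r Y_r$ has the distribution of $\mathcal M_{EM}(\vec q)$.*

*Proof.* The $Y_r$ are independent, with $\Pr[Y_r>t]=e^{-p_rt}$. Hence $\Pr[B=r]=\int_0^\infty p_re^{-Zt}\,dt=p_r/Z$. ∎

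## 3 Permute-and-Flip Mechanism

The mechanism $\mathcal M_{PF}$ gives each item $r$ an independent coin with heads probability $p_r$. It visits the items in a uniformly random order and returns the first whose coin shows heads. Some coin always does, since a best item has $p_r=1$.

**Theorem 1.** *$\mathcal M_{PF}$ satisfies both regularity and $\epsilon$-differential privacy.*

Appendix A reads both properties off the following description of the mechanism.

### 3.1 Derivation as a Race

Permute-and-flip is also a race, with uniform clocks in place of exponential ones. This is the equivalence of Ding et al. [1] in multiplicative form, and the proof condenses theirs.

**Lemma 2.** *Let $X_r=U_r/p_r$. Then $A=\arg\min_r X_r$ has the distribution of $\mathcal M_{PF}(\vec q)$.*

*Proof.* Flip all the coins in advance, and let $H$ be the set of items showing heads. The order is uniform and independent of the coins, so $\mathcal M_{PF}$ returns a uniform element of $H$.

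Since $\Pr[X_r<1]=p_r$, we may realize the coins by taking $H=\{r:X_r<1\}$. This set is nonempty, so it contains $A$. Given $H$, the variables $X_r$ with $r\in H$ are independent and uniform on $(0,1)$. Thus $A$ is also a uniform element of $H$. ∎

## 4 Comparison with Exponential Mechanism

We now run the two races on the same $U_1,\dots,U_n$. Informally, an item can beat a better item in the first race only by drawing a smaller $U_r$. The second race slows every item down, but it slows those with smaller draws by a smaller factor. The worse item therefore stays ahead.

**Theorem 2 (Main Theorem).** *For every $\vec q\in\mathbb R^n$, the two winners satisfy $q_A\ge q_B$ almost surely. Consequently, for every $t\ge0$,*
$$\Pr[\mathcal E(\mathcal M_{PF},\vec q)\ge t]\le\Pr[\mathcal E(\mathcal M_{EM},\vec q)\ge t],
\qquad
\mathbb E[\mathcal E(\mathcal M_{PF},\vec q)]\le\mathbb E[\mathcal E(\mathcal M_{EM},\vec q)].$$

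*Proof.* We have $Y_r=X_r\,\varphi(U_r)$, where
$$\varphi(u)=\frac{-\log(1-u)}{u}=1+\frac u2+\frac{u^2}3+\cdots$$
is positive and strictly increasing on $(0,1)$. Suppose that $q_A<q_B$, so that $p_A<p_B$. Since $0<X_A\le X_B$,
$$U_A=p_AX_A<p_BX_B=U_B,$$
and hence
$$Y_A=X_A\,\varphi(U_A)<X_B\,\varphi(U_B)=Y_B.$$
This contradicts the definition of $B$. Therefore $q_*-q_A\le q_*-q_B$. By Lemmas 2 and 1, the two sides are distributed as the errors of $\mathcal M_{PF}$ and $\mathcal M_{EM}$, which gives both inequalities. ∎

### 4.1 Analysis of the Error Ratio

The race in Lemma 2 also limits how large the improvement can be.

**Proposition 1.** *For all $\vec q$ and $r$, we have $\Pr[\mathcal M_{EM}(\vec q)=r]\le2\Pr[\mathcal M_{PF}(\vec q)=r]$. In particular,*
$$\mathbb E[\mathcal E(\mathcal M_{EM},\vec q)]\le2\,\mathbb E[\mathcal E(\mathcal M_{PF},\vec q)].$$

The proof, in Appendix B, is a union bound on the winning time. The constant is best possible, as the examples in [6] show. With two items of weights $p<1$ and $1$, the mechanisms choose the worse item with probabilities $p/(1+p)$ and $p/2$. The ratio tends to two as $p\to0$.

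## 5 Optimality of Permute-and-Flip

We next compare permute-and-flip with an arbitrary regular private mechanism, on scores in the lattice $2\Delta\mathbb Z^n$. Privacy of the competitor is implicit in the statements of [6] and is used in their proofs. We state it explicitly. The first result contains [6, Proposition 6].

**Proposition 2 (Pareto Optimality).** *Let $\mathcal M$ be regular and $\epsilon$-differentially private. If its output distribution differs from that of $\mathcal M_{PF}$ at some lattice vector, then its expected error is strictly larger at some lattice vector.*

The second result concerns total error over a bounded part of the lattice. For an integer $k\ge0$, let
$$Q=\{\vec q\in2\Delta\mathbb Z^n:\ q_*=0\text{ and }q_r\ge-2\Delta k\text{ for all }r\}.$$

**Theorem 3 (Overall Optimality).** *Let $\epsilon\ge\log\frac{3+\sqrt5}{2}$, and let $\mathcal M$ be regular and $\epsilon$-differentially private. Then*
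$$\sum_{\vec q\in Q}\mathbb E[\mathcal E(\mathcal M_{PF},\vec q)]\le\sum_{\vec q\in Q}\mathbb E[\mathcal E(\mathcal M,\vec q)].$$
*Equality holds only if the two mechanisms have the same output distributions on $Q$.*

The idea is to charge the competitor's gains to its losses. Suppose $\mathcal M$ gains by giving a suboptimal item less probability than $\mathcal M_{PF}$ does. By privacy, it must also give that item less probability once its score is raised to the maximum, and the shortfall grows exponentially along the way. By symmetry, the missing probability then goes to suboptimal items, where it counts as a loss. Appendix C proves both results.

## 6 Related Work

Theorems 1 and 3, the distributional inequalities in Theorem 2, and Pareto optimality are due to McKenna and Sheldon [6]. Our optimality proofs use the same constraints as theirs, and the threshold on $\epsilon$ comes from the same series. What we remove is the dual program, its recursively defined solution, and the inductions.

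The coupling also bypasses a slip in their proof of Theorem 2. That proof asserts that $\Pr[\mathcal M_{PF}(\vec q)=r]-\Pr[\mathcal M_{EM}(\vec q)=r]$ is nondecreasing when the items are sorted by score. For weights $(\frac1{10},\frac12,1)$, these differences are $(-5,-17,22)/240$. The slip is repairable, since their argument needs only a single change of sign.

The closest later work is that of Ding et al. [1], who show that permute-and-flip is report noisy max with exponential noise. Taking negative logarithms turns Lemma 2 into their theorem, and Lemma 1 into the Gumbel-max trick [2]. Shekelyan and Loukides [9] generate both noises from uniform variables, obtain the ratio form in Lemma 2, and give a common privacy proof. Our proof of Theorem 1 is this standard noisy-max argument. Zhao, Li and Wang [10] also express both samplers through uniform variables, in order to watermark text, and quote the error comparison from [6]. We have not found the almost sure comparison or Proposition 1 in earlier work.

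Comparing selections under two transformations of the same noise is a familiar idea elsewhere. It is used to study changes of noise *scale* in random utility models [3] and in threshold selection [4, 5]. Here the two noises differ in shape. The monotonicity of $\varphi$ says that exponential noise is smaller than Gumbel noise in the classical dispersive order [8].

## 7 Conclusions and Open Questions

Permute-and-flip and the exponential mechanism can be run on shared randomness so that the first never returns a lower score. This explains their stochastic ordering through the monotonicity of one function. The optimality results follow from a direct comparison of gains and losses.

Our arguments leave two questions unanswered.

1. The charging argument needs $\sum_{t=1}^k te^{-t\epsilon}\le1$. Does the optimal mechanism have a simple description when this fails?
2. It also uses the fact that every suboptimal lattice score is at least $2\Delta$ below the maximum. Can it be adapted to averages over scores with smaller gaps?

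## A Proofs for Section 3: Permute-and-Flip Mechanism

In Lemma 2, item $r$ wins exactly when $U_r<p_rX_s$ for every $s\ne r$. Conditioning on the draws other than $U_r$ gives
$$\Pr[\mathcal M_{PF}(\vec q)=r]=\mathbb E\Big[\min\Big\{1,\ \min_{s\ne r}p_rX_s\Big\}\Big],
\qquad p_rX_s=U_s\,e^{\frac{\epsilon}{2\Delta}(q_r-q_s)}. \tag{1}$$
An empty minimum is $+\infty$.

*Proof of Theorem 1.* Symmetry holds because the $U_s$ are independent and identically distributed. Expression (1) depends on the scores only through the differences $q_r-q_s$, and is nondecreasing in each of them. This gives shift-invariance and monotonicity. If every score moves by at most $\Delta$, each difference moves by at most $2\Delta$. Every term in the minimum then changes by a factor of at most $e^\epsilon$, and so does the expectation. ∎

For Appendix C we record one more consequence, the recurrence in [6, Proposition 3]. Suppose $q_r<q_*$, and let $\vec q^{\,(r)}$ be $\vec q$ with its $r$th score raised to $q_*$. Then
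$$\Pr[\mathcal M_{PF}(\vec q)=r]=p_r\,\mathbb E\Big[\min_{s\ne r}X_s\Big]=p_r\Pr[\mathcal M_{PF}(\vec q^{\,(r)})=r]. \tag{2}$$
Indeed, some $s\ne r$ has $p_s=1$ and hence $X_s<1$, so the cap at $1$ in (1) is inactive for both vectors. Raising $q_r$ to $q_*$ replaces $p_r$ by $1$ and leaves the other weights unchanged.

## B Proofs for Section 4: Comparison with Exponential Mechanism

*Proof of Proposition 1.* Let $T=\min_sX_s$. A union bound gives $\Pr[T\le t]\le tZ$, so
$$\mathbb E[T]\ge\int_0^{1/Z}(1-tZ)\,dt=\frac1{2Z}.$$
Since $1>U_r=p_rX_r$, the quantity inside the expectation in (1) is at least $p_rT$. Thus $\Pr[\mathcal M_{PF}(\vec q)=r]\ge p_r/(2Z)$, which is the first claim. Multiplying by $q_*-q_r\ge0$ and summing over $r$ gives the second. ∎

## C Proofs for Section 5: Optimality of Permute-and-Flip

Let $\mathcal M$ be regular and $\epsilon$-differentially private. By shift-invariance, it suffices to consider lattice vectors with $q_*=0$. For such a vector, write
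$$d_r=-\frac{q_r}{2\Delta}\in\{0,1,2,\dots\},\qquad
\delta_r(\vec q)=\Pr[\mathcal M(\vec q)=r]-\Pr[\mathcal M_{PF}(\vec q)=r].$$
The expected error of $\mathcal M$ minus that of $\mathcal M_{PF}$ is $2\Delta\sum_rd_r\delta_r(\vec q)$. Both proofs use two facts.

**(a)** *The $\delta_r(\vec q)$ sum to zero, and those with $d_r=0$ are all equal.* This holds because both mechanisms are symmetric and their probabilities sum to one.

**(b)** *If $d_r>0$, then $\delta_r(\vec q)\ge e^{-\epsilon d_r}\delta_r(\vec q^{\,(r)})$.* Up to a shift, raising $q_r$ by $2\Delta$ is the same as raising it by $\Delta$ and lowering the other scores by $\Delta$. Applying privacy $d_r$ times therefore gives
$$\Pr[\mathcal M(\vec q)=r]\ge e^{-\epsilon d_r}\Pr[\mathcal M(\vec q^{\,(r)})=r].$$
Now subtract (2), in which $p_r=e^{-\epsilon d_r}$.

*Proof of Proposition 2.* Among the vectors where the mechanisms differ, choose $\vec q$ with the most zero entries. If $d_r>0$, the mechanisms agree at $\vec q^{\,(r)}$, so $\delta_r(\vec q)\ge0$ by (b). These differences cannot all vanish, since (a) would then make the mechanisms agree at $\vec q$. Hence $\sum_rd_r\delta_r(\vec q)>0$. ∎

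*Proof of Theorem 3.* Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Define the competitor's gain, its loss, and its shortfall on best items:
$$G=\sum_{\vec q\in Q}\sum_rd_r\,\delta_r(\vec q)^-,\qquad
L=\sum_{\vec q\in Q}\sum_rd_r\,\delta_r(\vec q)^+,\qquad
S=\sum_{\vec q\in Q}\sum_{r:\,d_r=0}\delta_r(\vec q)^-.$$
Its total excess error is $2\Delta(L-G)$.

First, $S\le L$. By (a), a vector $\vec q$ contributes to $S$ either zero or
$$-\sum_{r:\,d_r=0}\delta_r(\vec q)=\sum_{r:\,d_r\ge1}\delta_r(\vec q)\le\sum_rd_r\,\delta_r(\vec q)^+.$$

Second, $G\le\beta S$, where $\beta=\sum_{t=1}^kte^{-t\epsilon}$. For fixed $r$ and $t\ge1$, the map $\vec q\mapsto\vec q^{\,(r)}$ sends the vectors of $Q$ with $d_r=t$ injectively to vectors of $Q$ with $d_r=0$. So (b) gives
$$G\le\sum_{t=1}^kte^{-t\epsilon}\sum_r\ \sum_{\vec q\in Q:\,d_r=t}\delta_r(\vec q^{\,(r)})^-\le\beta S.$$

Finally, $e^\epsilon\ge\frac{3+\sqrt5}2$ implies $e^{2\epsilon}-3e^\epsilon+1\ge0$, and hence
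$$\beta<\sum_{t=1}^\infty te^{-t\epsilon}=\frac{e^\epsilon}{(e^\epsilon-1)^2}\le1.$$
Thus $G\le\beta L\le L$, which proves the inequality. Equality forces $G=L=0$. Then $\delta_r(\vec q)=0$ whenever $\vec q\in Q$ and $d_r>0$, and by (a) the mechanisms agree on $Q$. ∎
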